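\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times,tikz}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\def\pr{\mathrm{pr}}
\def\NPSEM{\textsc{npsem-ie}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}

\title{\bf Sharp Bounds on the Pure Direct Effect in the Presence of Hidden Common Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When the exposure affects a confounder of the mediator and the outcome, the pure direct effect is only partially identified, even in a structural equation model with independent errors. The bounds of Miles, Kanki, Meloni and Tchetgen Tchetgen for this model, and their recent extension by Levis and Bonvini, can fail when the confounder and the outcome share a hidden cause. We find the exact identified set in that setting, for a confounder and a mediator of any type and a real outcome. It has a closed form when the mediator is binary. For discrete variables we then treat all nine ways of placing hidden causes among the confounder, the mediator and the outcome. In six, the sharp bounds are given by explicit linear programs of polynomial size. In the other three, computing them is NP-hard.
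\end{abstract}

\section{Introduction}

The effect of an exposure $A$ on an outcome $Y$ can be split into a part that passes through a mediator $M$ and a part that does not. The usual split is into the natural indirect effect and the pure direct effect \citep{rg92,pearl01}. Both involve the mean outcome when the exposure is set to one value and the mediator behaves as it would under another. This mean is generally not identified if some common cause $R$ of $M$ and $Y$ is itself affected by the exposure \citep{avin05}.

\citet{miles15,miles17} proved two bounds for this situation. Their Theorem~1, which builds on \citet{rr10} and \citet{tp14}, uses no independence between counterfactuals from different interventions, and can be very wide. Their Theorem~2 assumes a nonparametric structural equation model with independent errors (\NPSEM) and a discrete $R$, and bounds the effect by a linear program. \citet{lb26} recently extended the latter to general $R$ by optimal transport, obtaining sharp bounds and efficient estimators. Both \NPSEM\ results exclude hidden common causes. Yet in their own study of antiretroviral therapy, Miles et al.\ argue that toxicity, a component of $R$, probably shares unmeasured biological causes with virological failure. Only their first bound then applies, even for an analyst who accepts independent errors.

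At the opposite extreme, where one hidden variable affects everything measured after the exposure, sharp bounds are known for binary variables \citep{sjolander09,gabriel23,breum25}. For the cases in between there are generic methods for discrete data, based on polynomial programming \citep{zhang22,duarte24}. \citet{bellot26} characterizes when a single linear program suffices, for graphs with at most two hidden causes in each confounded component. Programs built on response functions, however, grow exponentially with the number of levels, and do not cover continuous variables. \citet{zaffalon24} show that causal bounds are NP-hard to compute when the graph is part of the input.

We remove the exclusion of hidden causes from Theorem~2 of Miles et al. Theorem~\ref{t1} below gives the exact identified set when $R$ and $Y$ share a hidden cause, with no discreteness assumption. The set always lies inside their first bound, and can be shorter by an arbitrarily large factor. This gain uses independent errors, which their first bound does not assume. Theorems~\ref{t2} and~\ref{t3} deal with every other placement of hidden causes among discrete $R$, $M$ and $Y$. For each we either give the sharp bounds in a form computable in polynomial time or show that no such form exists unless $\mathrm{P}=\mathrm{NP}$. We study identification only, and do not address estimation.

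\section{Preliminaries}

The exposure is randomized between a reference value $a^*$ and a comparison value $a$, each having positive probability. The variables $R$ and $M$ take values in standard Borel spaces, and $Y$ is real. Our target is
\[
\gamma_0=E[Y\{a,M(a^*)\}].
\]
The pure direct effect is $\gamma_0-E(Y\mid A=a^*)$ and the natural indirect effect is $E(Y\mid A=a)-\gamma_0$, so sharp bounds on $\gamma_0$ give sharp bounds on both.

Following \citet{evans16}, we describe hidden variables by their sets of children. A \emph{hidden structure} $\cH$ is a family of subsets of $\{R,M,Y\}$, each of size at least two and none containing another. We write $RY$ for $\{R,Y\}$, and so on. There are nine hidden structures, namely the eight subfamilies of $\{RM,RY,MY\}$ and the family $\{RMY\}$. An \NPSEM\ with structure $\cH$ has a hidden variable $H_B$ for each $B\in\cH$, and measurable equations
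\begin{align*}
R&=g_R\{A,(H_B)_{B\ni R},\varepsilon_R\},\\
M&=g_M\{A,R,(H_B)_{B\ni M},\varepsilon_M\},\\
Y&=g_Y\{A,R,M,(H_B)_{B\ni Y},\varepsilon_Y\}.
\end{align*}
The hidden variables and errors take values in standard Borel spaces, and together with $A$ they are mutually independent. Counterfactuals are defined by substitution. Figure~\ref{f1} shows the structure $\{RY\}$, which is the graph in Fig.~3 of \citet{miles15}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,line width=.9pt,every node/.style={circle,draw,inner sep=1mm}]
\node (A) at (0,0) {$A$};
\node (R) at (1.8,0) {$R$};
\node (M) at (3.6,0) {$M$};
\node (Y) at (5.4,0) {$Y$};
\node[gray] (H) at (3.6,1.7) {$H$};
\path (A) edge (R) (R) edge (M) (M) edge (Y)
(A) edge[bend right] (M) (A) edge[bend right=40] (Y)
(R) edge[bend left=35] (Y) (H) edge[bend right] (R) (H) edge[bend left] (Y);
\end{tikzpicture}
\caption{The hidden structure $\{RY\}$. The variable $H=H_{RY}$ is not observed.}
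\label{f1}
\end{figure}

A model is \emph{compatible} if it reproduces the observed law of $(A,R,M,Y)$. The identified set $\Theta(\cH)$ consists of the values of $\gamma_0$ in compatible models with structure $\cH$. Its infimum and supremum are the sharp bounds. If every member of $\cH$ is contained in a member of $\cH'$, then $\Theta(\cH)\subseteq\Theta(\cH')$.

We use $r$ for a value of $R(a)$ and $s$ for a value of $R(a^*)$. Let $p$ and $p^*$ be the laws of $R$ in arms $a$ and $a^*$, and let $\Pi(p,p^*)$ be the set of joint laws with these margins. Let $q_r$ be the law of $M$ given $(A,R)=(a,r)$, let $q^*_s$ be its law given $(A,R)=(a^*,s)$, and let $\nu$ be its law given $A=a^*$. The law of $Y$ given $(A,R,M)=(a,r,m)$ is $F_{rm}$, with mean $\mu(r,m)$ and quantile function $Q_{rm}$. The quantile function of a random variable $X$ is $Q_X$.

For discrete $M$ and binary $Y$, Theorem~1 of \citet{miles15} reads
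\begin{equation}\label{old1}
\sum_m\{\nu(m)+\bar\mu(m)-1\}_+\le\gamma_0\le\sum_m\min\{\nu(m),\bar\mu(m)\},
\end{equation}
where $\bar\mu(m)=\int\mu(r,m)\,p(dr)$. This remains valid under Fig.~\ref{f1}. When $\cH=\emptyset$ and $\{R(a),R(a^*)\}$ has law $\pi$, \citet{rr10} showed that
\begin{equation}\label{old2}
\gamma_0=\int x(r,s)\,\pi(dr,ds),\qquad x(r,s)=\int\mu(r,m)\,q^*_s(dm).
\end{equation}
Theorem~2 of Miles et al.\ bounds \eqref{old2} for discrete $R$. Proposition~2 of \citet{lb26} shows that its extrema over $\Pi(p,p^*)$ are the sharp bounds in general. Formula \eqref{old2} is point identified if $R(a)$ and $R(a^*)$ are independent \citep{rr10}, if $R$ is binary and monotone in the exposure, or if $\mu$ is additive in $r$ and $m$ \citep{tv14}.

Under Fig.~\ref{f1}, formula \eqref{old2} no longer holds. The reason is that $R(a^*)$ carries information about $H$, and hence about $Y(a,m)$, even when $R(a)$ is known.

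\section{New partial identification results}

We first treat Fig.~\ref{f1}, under a positivity condition and a moment condition. All proofs are in the Appendix.

\begin{condition}\label{c1}
For $p$-almost every $r$ and $p^*$-almost every $s$, $q^*_s\ll\nu\ll q_r$.
\end{condition}

Let $k(m,s)$ be a jointly measurable version of the density $(dq^*_s/d\nu)(m)$.

\begin{condition}\label{c2}
For some $t,t'\in[1,\infty]$ with $1/t+1/t'=1$, the function $(r,m,u)\mapsto Q_{rm}(u)$ is in $L^t(p\otimes\nu\otimes du)$ and $k$ is in $L^{t'}(\nu\otimes p^*)$.
\end{condition}

The relation $q^*_s\ll\nu$ is automatic when $R$ or $M$ is discrete, and $\nu\ll q_r$ is the usual positivity assumption for the mediator. Given Condition~\ref{c1}, Condition~\ref{c2} holds whenever $Y$ is bounded. If $R$ or $M$ has finitely many levels, then $k$ is bounded and one may take $t=1$.

For $\pi\in\Pi(p,p^*)$, write $\pi(dr,ds)=p(dr)\pi_r(ds)$. Let $K^\pi_{rm}$ be the quantile function of $k(m,S)$ when $S\sim\pi_r$, and put
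\begin{align*}
\Phi^-(\pi)&=\iint\!\!\int_0^1 Q_{rm}(u)K^\pi_{rm}(1-u)\,du\,\nu(dm)\,p(dr),\\
\Phi^+(\pi)&=\iint\!\!\int_0^1 Q_{rm}(u)K^\pi_{rm}(u)\,du\,\nu(dm)\,p(dr).
\end{align*}

\begin{theorem}\label{t1}
Consider the \NPSEM\ of Fig.~\ref{f1} under Conditions~\ref{c1} and~\ref{c2}.
\begin{enumerate}
\item[(a)] For each $\pi\in\Pi(p,p^*)$, the set of values of $\gamma_0$ in compatible models with $\{R(a),R(a^*)\}\sim\pi$ is exactly $[\Phi^-(\pi),\Phi^+(\pi)]$.
\item[(b)] The identified set is
\[
\Theta(\{RY\})=\Big[\min_{\pi\in\Pi(p,p^*)}\Phi^-(\pi),\ \max_{\pi\in\Pi(p,p^*)}\Phi^+(\pi)\Big],
\]
and both extrema are attained.
\end{enumerate}
\end{theorem}

Unlike \eqref{old2}, these bounds use the whole conditional law of $Y$, and their objective is nonlinear in $\pi_r$. Part (b) is thus a weak transport problem in the sense of \citet{gozlan17}. When all variables have finitely many levels, the two endpoints are the minimum and the maximum of
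\begin{equation}\label{lp}
\begin{gathered}
\sum_{m,r,s,y}y\,q^*_s(m)\,\lambda_m(r,s,y)\quad\text{over }\pi\in\Pi(p,p^*)\text{ and }\lambda\ge0\text{ such that}\\
\sum_y\lambda_m(r,s,y)=\pi(r,s),\qquad \sum_s\lambda_m(r,s,y)=p(r)F_{rm}(\{y\}).
\end{gathered}
\end{equation}
The size of this linear program is polynomial in the numbers of levels. For a binary mediator no optimization is needed, whatever the type of $R$.

\begin{corollary}\label{cor1}
In Theorem~\ref{t1}, suppose that $M$ is binary and $0<\nu(1)<1$. Let $\eta=q^*_S(1)$ with $S\sim p^*$. Let $D=Q_{R1}(U)-Q_{R0}(1-U)$, where $R\sim p$ and $U$ is an independent uniform variable on $(0,1)$. Then
\[
\Theta(\{RY\})=\Big[\bar\mu(0)+\int_0^1Q_D(u)Q_\eta(1-u)\,du,\ \ \bar\mu(0)+\int_0^1Q_D(u)Q_\eta(u)\,du\Big].
\]
If $Y$ is also binary, then $D\in\{-1,0,1\}$, with
\[
\pr(D=1)=E\min\{\mu(R,1),1-\mu(R,0)\},\qquad \pr(D=-1)=E\min\{1-\mu(R,1),\mu(R,0)\}.
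\]
\end{corollary}

Replacing $D$ by $E(D\mid R)=\mu(R,1)-\mu(R,0)$ gives the formula of \citet[Section~2.3]{lb26} for $\cH=\emptyset$. The widening due to the hidden cause therefore comes from the variation of the outcome within levels of $R$ and $M$.

The next corollary shows that the width is controlled by the association between $R$ and $M$ in the reference arm. Define
\[
\gamma_{\rm int}=\int\bar\mu(m)\,\nu(dm),\qquad \tau=\frac12\iint|k(m,s)-1|\,\nu(dm)\,p^*(ds).
\]
The first quantity is the randomized interventional analogue of $\gamma_0$ \citep{vvr14}. The second is the mean total variation distance between $q^*_s$ and $\nu$.

\begin{corollary}\label{cor2}
Assume the setting of Theorem~\ref{t1}.
\begin{enumerate}
\item[(a)] If $0\le Y\le1$, then $\Theta(\{RY\})\subseteq[\gamma_{\rm int}-\tau,\gamma_{\rm int}+\tau]$.
\item[(b)] Suppose that $F_{rm}$ is nondegenerate for $p\otimes\nu$-almost every $(r,m)$. Then $\gamma_0$ is point identified if and only if $M$ and $R$ are independent given $A=a^*$. The same is true if one also assumes that $R(a)$ and $R(a^*)$ are independent.
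\end{enumerate}
\end{corollary}

By part (b), neither independence of $R(a)$ and $R(a^*)$ nor additivity of $\mu$ identifies $\gamma_0$ once $H$ is present. Monotonicity of a binary $R$ determines $\pi$, and Theorem~\ref{t1}(a) then gives the sharp bounds.

To compare with the earlier bounds, let $M$ and $Y$ be binary with $\mu\equiv1/2$, and let $\eta$ take the values $1/2\pm\tau$ with equal probability. Corollary~\ref{cor1} gives $[1/2-\tau,1/2+\tau]$, so the inclusion in part (a) can be an equality. The bound \eqref{old1} is $[0,1]$ however small $\tau$ is. Formula \eqref{old2} gives the single point $1/2$ however large $\tau$ is.

We turn to the other hidden structures. From now on, $R$, $M$ and $Y$ have known finite sets of levels, in which their counterfactuals also lie. We scale $Y$ so that its lowest level is $0$ and its highest is $1$. It suffices to find upper bounds, since lower bounds follow on replacing $Y$ by $1-Y$. We drop Condition~\ref{c1}, and take $F_{rm}$ to be the point mass at $1$ when $q_r(m)=0$.

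Let $P_r$ be the law of $(M,Y)$ given $(A,R)=(a,r)$, and let $\bar P$ be its law given $A=a$. For a law $P$ of $(M,Y)$ and a law $q$ of $M$, put
\[
\sigma(P,q)=1-\sum_m\int_0^1\{P(M=m,Y\le y)+q(m)-1\}_+\,dy .
\]
Let $\Lambda$ be the set of laws $\lambda(r,s,m)$ whose $r$-margin is $p$ and whose $(s,m)$-margin is $p^*(s)q^*_s(m)$.

\begin{theorem}\label{t2}
For every observed law on finitely many levels, $\max\Theta(\{RY\})$ is the maximum of \eqref{lp}, and
\begin{align}
\max\Theta(\emptyset)&=\max_{\pi\in\Pi(p,p^*)}\sum_{r,s}\pi(r,s)\,x(r,s),\label{e0}\\
\max\Theta(\{RM\})&=\max_{\omega\in\Pi(p,\nu)}\sum_{r,m}\omega(r,m)\,\mu(r,m),\label{eRM}\\
\max\Theta(\{MY\})&=\max_{\pi\in\Pi(p,p^*)}\sum_{r,s}\pi(r,s)\,\sigma(P_r,q^*_s),\label{eMY}\\
\max\Theta(\{RM,MY\})&=\max_{\lambda\in\Lambda}\sum_{r,s}\lambda(r,s)\,\sigma\{P_r,\lambda(\cdot\mid r,s)\},\label{eRMMY}\\
\max\Theta(\{RMY\})&=\sigma(\bar P,\nu).\label{eRMY}
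\end{align}
Each of the six bounds is the value of a linear program whose size is polynomial in the numbers of levels.
\end{theorem}

We include \eqref{e0} and \eqref{eRMY} for completeness. The former is the known bound from Section~2, and the latter is the polytomous form of the bound of \citet{sjolander09}.

Three structures remain. In each of them, $R$ and $Y$ share a hidden cause that does not enter the equation for $M$, while another hidden cause does enter it.

\begin{theorem}\label{t3}
Let $\cH$ be one of $\{RY,RM\}$, $\{RY,MY\}$ and $\{RY,RM,MY\}$. Given a rational observed law with binary $Y$ and finitely many levels of $R$ and $M$, it is NP-hard to decide whether $\sup\Theta(\cH)=1$.
\end{theorem}

Unless $\mathrm{P}=\mathrm{NP}$, the six structures of Theorem~\ref{t2} are therefore the only ones whose sharp bounds can be compared with a rational threshold in polynomial time. The graph in Theorem~\ref{t3} is fixed, and only the numbers of levels grow. The theorem concerns exact computation for tables that may have empty cells, and does not rule out good approximations. In the three hard cases, \eqref{eRMY} is still a valid bound.

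A baseline covariate $C$ with finitely many levels can be added to Theorems~\ref{t1} and~\ref{t2}, provided the model holds within each level. The conditional bounds are then averaged over $C$. The averages are sharp, because the attaining model can be chosen separately in each level.

\section{Application to a numerical example}

Consider a hypothetical trial in which $R$ indicates toxicity, $M$ adherence and $Y$ treatment failure. Let $p(1)=p^*(1)=0.5$. Suppose that adherence has probability $0.9$ in arm $a$ at both levels of $R$, and that $q^*_0(1)=0.6$ and $q^*_1(1)=0.4$. Let
\[
\mu(0,0)=0.6,\qquad\mu(1,0)=0.7,\qquad\mu(0,1)=0.2,\qquad\mu(1,1)=0.3.
\]
Then $E(Y\mid A=a)=0.29$ and $\bar\mu(0)=0.65$. In Corollary~\ref{cor1}, $\pr(D=1)=0.25$ and $\pr(D=-1)=0.65$, so the upper bound is
\[
0.65+0.25\times0.6-(0.5\times0.4+0.15\times0.6)=0.51.
\]
Table~\ref{tab} collects the results. Its last row uses the fact that the bounds for $\{MY\}$ and $\{RMY\}$ agree here, which fixes the bounds for every structure between them.

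\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Assumptions & $\gamma_0$ & Natural indirect effect\\
\hline
\NPSEM\ with $\emptyset$ or $\{RM\}$ & $0.45$ & $-0.16$\\
\NPSEM\ with $\{RY\}$ & $[0.39,\,0.51]$ & $[-0.22,\,-0.10]$\\
Single-world bound \eqref{old1} & $[0.15,\,0.75]$ & $[-0.46,\,0.14]$\\
\NPSEM\ with a hidden cause of $M$ and $Y$ & $[0,\,0.825]$ & $[-0.535,\,0.29]$\\
\hline
\end{tabular}
\caption{Population bounds in the hypothetical trial.}
\label{tab}
\end{table}

Since $\mu$ is additive, an analysis that ignores $H$ reports a single value. An analysis that allows for $H$ by using \eqref{old1} leaves the sign of the indirect effect open. The sharp interval for Fig.~\ref{f1} is one fifth as long and determines the sign.

\appendix
\section*{Appendix}
\subsection*{Proofs of theorems}

Within a structural model we write $(R,M,Y)$ for $\{R(a),M(a),Y(a)\}$ and $(S,M^*)$ for $\{R(a^*),M(a^*)\}$. Any probability kernel between standard Borel spaces can be realized as a measurable function of its argument and an independent uniform variable. In every construction we generate $Y(a^*)$ in this way from its observed law given the confounder and mediator, using a separate component of $\varepsilon_Y$. Since $A$ is randomized, compatibility then requires only that $(R,M,Y)$ and $(S,M^*)$ have the laws observed in the two arms.

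We use the classical rearrangement inequality \citep[see][]{css76}. If $X\in L^t$ and $X'\in L^{t'}$, then
\begin{equation}\label{rearr}
\int_0^1Q_X(u)Q_{X'}(1-u)\,du\le E(XX')\le\int_0^1Q_X(u)Q_{X'}(u)\,du .
\end{equation}
The two bounds are attained by the countermonotone and comonotone couplings.

\begin{proof}[Proof of Theorem~\ref{t1}]
\emph{Validity.} Take a compatible model with $(S,R)$ such that $(R,S)\sim\pi$, and put $W=(H,\varepsilon_R,\varepsilon_Y)$. The variables $R$, $S$ and $Y_m=g_Y(a,R,m,H,\varepsilon_Y)$ are functions of $W$, and $Y_m$ is jointly measurable in $(m,W)$. Since $\varepsilon_M$ is independent of $W$, the conditional laws of $M$ and $M^*$ given $W$ are $q_R$ and $q^*_S$. Hence $(R,M,Y)$ has law
\begin{equation}\label{obs}
p(dr)\,q_r(dm)\,\pr(Y_m\in dy\mid R=r),
\end{equation}
where the last kernel is computed from a regular conditional law of $W$ given $R$. This kernel equals $F_{rm}$ for $p(dr)q_r(dm)$-almost every $(r,m)$. By Condition~\ref{c1}, it does so $p\otimes\nu$-almost everywhere.

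Condition~\ref{c2} and H\"older's inequality now give $\int E\{|Y_m|k(m,S)\}\nu(dm)<\infty$. Conditioning on $W$ and using Fubini's theorem, we obtain
\begin{equation}\label{rep}
\gamma_0=\int E\{Y_m\,k(m,S)\}\,\nu(dm).
\end{equation}
Given $R=r$, the two factors have quantile functions $Q_{rm}$ and $K^\pi_{rm}$. Applying \eqref{rearr} conditionally and integrating yields $\Phi^-(\pi)\le\gamma_0\le\Phi^+(\pi)$.

\emph{Attainment for fixed $\pi$.} We must make \eqref{rearr} an equality for all $m$ at once. Let $H=(R,S)\sim\pi$, and let $g_R$ return the first coordinate under $a$ and the second under $a^*$. Let $g_M$ draw from $q_r$ or $q^*_s$ using $\varepsilon_M$. Let $\varepsilon_Y$ contain a uniform variable $\xi$ and an independent Bernoulli variable $J$ with mean $\theta\in[0,1]$.

Write $G_{rm}$ for the distribution function of $k(m,\cdot)$ under $\pi_r$, and set
\[
V_{rm}=(1-\xi)\,G_{rm}\{k(m,S)-\}+\xi\,G_{rm}\{k(m,S)\}.
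\]
This is jointly measurable in $(r,m,S,\xi)$. It is the distributional transform of $k(m,S)$ given $R=r$. Hence, given $R=r$, the variable $V_{rm}$ is uniform and $k(m,S)=K^\pi_{rm}(V_{rm})$ almost surely \citep{rusch09}. Define
\[
g_Y(a,r,m,H,\varepsilon_Y)=J\,Q_{rm}(V_{rm})+(1-J)\,Q_{rm}(1-V_{rm}),
\]
with an arbitrary fixed value when $V_{rm}\in\{0,1\}$. Given $R=r$, the variable $Y_m$ has law $F_{rm}$, so the model is compatible by the computation leading to \eqref{obs}. By \eqref{rep}, $\gamma_0=\theta\Phi^+(\pi)+(1-\theta)\Phi^-(\pi)$. This proves (a).

\emph{The union over $\pi$.} By (a), $\Theta(\{RY\})$ is the union of the intervals $[\Phi^-(\pi),\Phi^+(\pi)]$. All the models just constructed have the same $g_M$. We can therefore mix any two of them by a coin placed in $H$, and the mixture is compatible. So the union is convex. It remains to show that $\Phi^+$ attains its supremum; the claim for $\Phi^-$ follows on replacing $Y$ by $-Y$.

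Write $\Phi^+(\pi)=\int\phi_m(\pi)\nu(dm)$. Let $\mathcal L_m(\pi)$ be the set of laws of $(r,s,y)$ with $(r,s)$-margin $\pi$ and $(r,y)$-margin $p(dr)F_{rm}(dy)$. The two steps above show that, for $\nu$-almost every $m$ and all $\pi$,
\begin{equation}\label{var}
\phi_m(\pi)=\max_{\lambda\in\mathcal L_m(\pi)}\int y\,k(m,s)\,d\lambda .
\end{equation}
Also $|\phi_m(\pi)|\le\|Y_m\|_t\|k(m,S)\|_{t'}$. This bound does not depend on $\pi$, and it is $\nu$-integrable by H\"older's inequality.

Give the state space of $R$ a Polish topology, so that $\Pi(p,p^*)$ is weakly compact. Take a maximizing sequence $\pi_n$ converging weakly to some $\pi$. Fix $m$, and let $\lambda_n$ attain \eqref{var} for $\pi_n$. The three one-variable margins of $\lambda_n$ do not depend on $n$, so the sequence is tight. Every weak limit point $\lambda$ lies in $\mathcal L_m(\pi)$.

The function $y\,k(m,s)$ can be approximated by bounded continuous functions in $L^1$, uniformly over all laws with these margins. To do so, first truncate whichever factors have finite exponent in Condition~\ref{c2}, controlling the error by H\"older's inequality. Then approximate the resulting bounded function of $s$ in $L^1(p^*)$ by a bounded continuous one. It follows that $\int yk\,d\lambda_n\to\int yk\,d\lambda$ along any subsequence converging to $\lambda$. Thus $\limsup_n\phi_m(\pi_n)\le\phi_m(\pi)$. Fatou's lemma, with the integrable bound above, gives $\limsup_n\Phi^+(\pi_n)\le\Phi^+(\pi)$. This proves (b).

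With finitely many levels, \eqref{var} and its counterpart for the minimum give \eqref{lp}, because $\nu(m)k(m,s)=q^*_s(m)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Fix $\pi$, and let $\eta_r$ be the quantile function of $q^*_S(1)$ under $\pi_r$. For almost every $u$, we have $\nu(1)K^\pi_{r1}(u)=\eta_r(u)$ and $\nu(0)K^\pi_{r0}(u)=1-\eta_r(1-u)$. Substituting $1-u$ for $u$ in the terms with $m=0$ gives
\[
\Phi^+(\pi)=\bar\mu(0)+E\{D\,\eta_R(U)\},\qquad\Phi^-(\pi)=\bar\mu(0)+E\{D\,\eta_R(1-U)\}.
\]
Both $\eta_R(U)$ and $\eta_R(1-U)$ have the law of $\eta$. By \eqref{rearr}, the identified set lies in the stated interval.

Conversely, couple $D$ and $\eta$ comonotonically. Draw $(R,U)$ from its conditional law given $D$, and $S$ from its conditional law given $\eta$. Let $\pi$ be the law of $(R,S)$. Given $R=r$, the variables $Q_{R1}(U)$ and $Q_{R0}(1-U)$ have laws $F_{r1}$ and $F_{r0}$. Hence \eqref{var} gives
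\[
\Phi^+(\pi)\ge E\{\eta\,Q_{R1}(U)+(1-\eta)Q_{R0}(1-U)\}=\bar\mu(0)+E(D\eta),
\]
which is the stated upper endpoint. The countermonotone coupling gives the lower endpoint in the same way. For binary $Y$, we have $D=I\{U>1-\mu(R,1)\}-I\{U<\mu(R,0)\}$ almost surely, which yields the two probabilities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
By \eqref{rep}, $\gamma_0-\gamma_{\rm int}=\int E[Y_m\{k(m,S)-1\}]\nu(dm)$. The positive and negative parts of $k-1$ each have integral $\tau$ under $\nu\otimes p^*$. This proves (a). It also shows that $\gamma_0=\gamma_{\rm int}$ when $k=1$ almost everywhere, that is, when $M$ and $R$ are independent given $A=a^*$.

Suppose they are not independent. Since $E\,k(m,S)=1$ for almost every $m$, the variable $k(m,S)$ is nondegenerate on a set of $m$ of positive $\nu$-measure. Let $K_m$ be its quantile function. For $\pi=p\otimes p^*$,
\[
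\Phi^+(\pi)-\Phi^-(\pi)=\iint\!\!\int_{1/2}^1\{Q_{rm}(u)-Q_{rm}(1-u)\}\{K_m(u)-K_m(1-u)\}\,du\,\nu(dm)\,p(dr).
\]
Both factors are nonnegative. Both are positive for $u$ near $1$ when the two laws are nondegenerate. So the difference is positive, and Theorem~\ref{t1}(a) gives (b).
\end{proof}

\begin{lemma}\label{l1}
There is a coupling of $(M,Y)\sim P$ and $M^*\sim q$ such that
\[
E\{Y\,I(M=M^*)+I(M\ne M^*)\}=\sigma(P,q).
\]
\end{lemma}

\begin{proof}
Suppose first that $P(M=m)+q(m)\le1$ for every $m$, so that $\sigma(P,q)=1$. By the weighted form of Hall's theorem, a coupling with $M\ne M^*$ exists if $P(M\in B)\le q(B')$ for every set $B$ of levels. Here $B'$ is the set of levels that differ from some member of $B$. For a singleton this is our supposition, and for larger $B$ we have $q(B')=1$.

Otherwise, $P(M=m_0)+q(m_0)>1$ for exactly one level $m_0$, and only $m_0$ contributes to the sum in $\sigma$. The event $\{M^*\ne m_0\}$ must have probability $1-q(m_0)<P(M=m_0)$. Place it inside $\{M=m_0\}$, on the lowest values of $Y$, randomizing at ties. Then $M=M^*$ only at the level $m_0$, and
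\[
\pr(M=M^*,Y\le y)=\{P(M=m_0,Y\le y)+q(m_0)-1\}_+ .
\]
Integrating over $y\in(0,1)$ gives $E\{(1-Y)I(M=M^*)\}=1-\sigma(P,q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{The structure $\{RY\}$.} The proof of Theorem~\ref{t1} applies with one change. If $q_r(m)=0$, the data do not restrict the law of $Y_m$ given $R=r$. Since $Y_m\le1$ and $k\ge0$, replacing that law by the point mass at $1$ keeps the upper bound valid. The attaining construction is unchanged.

\emph{The structures $\emptyset$ and $\{RM\}$.} Let $Z_r(m)$ be the value of $g_Y$ at $(a,r,m)$. It depends only on $\varepsilon_Y$, so it is independent of $(R,M,M^*)$. Thus $EZ_r(m)=\mu(r,m)$ if $p(r)q_r(m)>0$, and $EZ_r(m)\le1=\mu(r,m)$ if $q_r(m)=0$. Hence
\[
\gamma_0\le\sum_{r,m}\pr(R=r,M^*=m)\,\mu(r,m),
\]
with equality when $g_Y$ draws from $F_{rm}$.

Under $\emptyset$, we have $\pr(R=r,M^*=m)=\sum_s\pi(r,s)q^*_s(m)$, and any $\pi$ is obtained by taking $\varepsilon_R=(R,S)$. Under $\{RM\}$, any law $\omega\in\Pi(p,\nu)$ of $(R,M^*)$ is possible. Indeed, draw $M$ given $R$ and $S$ given $M^*$ from the observed laws, put $H_{RM}=(R,M,S,M^*)$, and let $g_R$ and $g_M$ return its coordinates. This proves \eqref{e0} and \eqref{eRM}.

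\emph{Validity of \eqref{eMY}--\eqref{eRMY}.} Under $\{RM,MY\}$, let $\lambda\in\Lambda$ be the law of $(R,S,M^*)$. The variable $Z_r(m)$ now depends on $(H_{MY},\varepsilon_Y)$, and is still independent of $(R,S)$. So, when $\lambda(r,s)>0$,
\[
\pr\{Z_r(m)\le y\mid R=r,S=s\}=\pr\{Z_r(m)\le y\mid R=r\}\ge P_r(M=m,Y\le y).
\]
Fr\'echet's inequality for the events $\{Z_r(m)\le y\}$ and $\{M^*=m\}$ then gives
\[
\pr\{Z_r(M^*)\le y\mid R=r,S=s\}\ge\sum_m\{P_r(M=m,Y\le y)+\lambda(m\mid r,s)-1\}_+ .
\]
Integrating over $y\in(0,1)$ and averaging over $(r,s)$ shows that $\gamma_0$ is at most the right side of \eqref{eRMMY}.

Under $\{MY\}$, the value of $g_M$ at $(a^*,s)$ is also independent of $(R,S)$. Then $\lambda(\cdot\mid r,s)=q^*_s$, which gives the inequality in \eqref{eMY}. Under $\{RMY\}$, use the same argument without conditioning, starting from $\pr\{Y(a,m)\le y\}\ge\bar P(M=m,Y\le y)$.

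\emph{Attainment of \eqref{eMY}.} Choose a maximizer $\pi$ that is a vertex of $\Pi(p,p^*)$. View its support as a bipartite graph on the values $r$ and $s$. This graph is a forest, since along a cycle one could add and subtract mass alternately, in either direction.

Attach a pair $(X_r,Y_r)\sim P_r$ to each $r$, and a variable $X^*_s\sim q^*_s$ to each $s$. Root each tree, draw its root from the given law, and draw each child given its parent according to the coupling of Lemma~\ref{l1}. Every edge $(r,s)$ then carries that coupling. Let $H_{MY}$ be the collection of these variables, and let $\varepsilon_R=(R,S)\sim\pi$ independently. Let $g_M$ return $X_r$ at $(a,r)$ and $X^*_s$ at $(a^*,s)$, and put
\begin{equation}\label{fill}
g_Y(a,r,m,H_{MY},\varepsilon_Y)=Y_r\,I(m=X_r)+I(m\ne X_r).
\end{equation}
The model is compatible, and $\gamma_0=\sum\pi(r,s)\sigma(P_r,q^*_s)$.

\emph{Attainment of \eqref{eRMMY}.} Given $\lambda\in\Lambda$, let $H_{RM}=(R,S)$ have law $\lambda(r,s)$. For each $r$ draw $(X_r,Y_r)\sim P_r$. Given this pair, draw for each $s$ with $\lambda(r,s)>0$ a variable $X^*_{rs}\sim\lambda(\cdot\mid r,s)$, coupled to the pair as in Lemma~\ref{l1}. Let $H_{MY}$ be the collection of these variables. Let $g_M$ return $X_r$ at $(a,r)$ and $X^*_{RS}$ under $a^*$, which is possible because $g_M$ sees both hidden variables. With \eqref{fill}, the model is compatible and $\gamma_0$ equals the objective in \eqref{eRMMY}.

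\emph{Attainment of \eqref{eRMY}.} Take $(M,Y,M^*)$ from Lemma~\ref{l1} for $(\bar P,\nu)$. Draw $R$ given $(M,Y)$ and $S$ given $M^*$ from the observed laws, and put all five variables in $H_{RMY}$. Let $g_R$ and $g_M$ return the corresponding coordinates. Under $a$, let $g_Y$ return $Y$ if $m=M$, and $1$ otherwise.

\emph{Size.} Only \eqref{eRMMY} needs comment. Its integrals over $y$ are finite sums. Its objective is therefore $1$ minus a nonnegative combination of polynomially many terms $\{\lambda(r,s,m)-c\,\lambda(r,s)\}_+$ with known constants $c$. One auxiliary variable for each term makes it a linear program.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
We first show that the supremum is attained, by the argument of \citet{rosset18}. Collect the observed probabilities and $\gamma_0$ in a vector in $\mathbb R^d$. This vector is the average, over any one hidden variable or error, of the vectors obtained by fixing that variable. By Carath\'eodory's theorem, the variable can be replaced by one with at most $d+1$ values without changing the vector. Do this for each variable in turn. On these supports there are finitely many choices of structural functions, and the laws of the variables range over a compact set. So $\Theta(\cH)$ is compact, and it is nonempty because it contains $\Theta(\emptyset)$. Therefore $\sup\Theta(\cH)=1$ if and only if some compatible model satisfies
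\begin{equation}\label{one}
Y(a,M^*)=1\quad\text{almost surely.}
\end{equation}
We reduce from \textsc{Partition} and from graph $3$-colourability, which are NP-complete \citep{gj79}. In each reduction the law of $Y$ in arm $a^*$ is irrelevant; take $Y=0$ there.

\medskip
\noindent\emph{Case 1: $\cH=\{RY,RM\}$.} The reduction forces variables with given margins to have a constant sum. The link between such constraints and partition problems is familiar from work on joint mixability \citep{haus15}.

Let $w_1,\dots,w_n$ be positive integers with sum $2T$. \textsc{Partition} asks whether some subset has sum $T$, and we may assume that every $w_i\le T$. The mediator levels are the pairs $(i,j)$ with $1\le i\le n$ and $j\in\{0,1\}$. Put $\mu_{ij}=(1+jw_i)/(n+T)$. These numbers lie in $(0,1]$ and sum to $2$. In arm $a$, let $R$ be constant, let $M$ be uniform, and let $\pr\{Y=1\mid M=(i,j)\}=\mu_{ij}$. In arm $a^*$, let $\pr\{S=i,M^*=(i,j)\}=\mu_{ij}/2$.

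Suppose that a compatible model satisfies \eqref{one}. Let $Z(m)=Y(a,m)$, and let $X^*_i$ be the value of $g_M$ at $(a^*,i)$. As $R$ is constant, $Z$ is a function of $(H_{RY},\varepsilon_Y)$, while $M$ and the $X^*_i$ are functions of $(H_{RM},\varepsilon_M)$. By independence, $EZ(i,j)=\mu_{ij}$, and \eqref{one} gives
\[
\mu_{ij}/2=\pr\{S=i,X^*_i=(i,j)\}\le\pr\{Z(i,j)=1,X^*_i=(i,j)\}=\mu_{ij}\,\pr\{X^*_i=(i,j)\}.
\]
So $X^*_i$ takes each of $(i,0)$ and $(i,1)$ with probability $1/2$, and the inequality is an equality. The two nested events in the display thus agree almost surely, which gives $Z(X^*_i)=I(S=i)$. Hence $\sum_iZ(X^*_i)=1$ almost surely. Conditioning on a value $\{(i,j_i)\}_i$ of $(X^*_i)_i$ of positive probability yields $\sum_i\mu_{ij_i}=1$. This says that $\sum_ij_iw_i=T$.

Conversely, suppose that $\sum_ij_iw_i=T$. Then $\mu$ sums to $1$ on each of the disjoint sets $\{(i,j_i)\}_i$ and $\{(i,1-j_i)\}_i$. Let $H_{RM}$ pick one of these sets by a fair coin, and let $X^*_i$ be its $i$th element. Let $H_{RY}$ pick one element from each set with probabilities $\mu$, and let $Y(a,m)=Z(m)$ indicate the two chosen elements. Let $S$ be the unique $i$ with $Z(X^*_i)=1$, which $g_R$ can compute from the two hidden variables. Draw $M$ uniformly using $\varepsilon_M$. This model is compatible and satisfies \eqref{one}.

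\medskip
\noindent\emph{A graph for Cases 2 and 3.} We use a standard encoding of colourings. Given a graph $G$ with $n$ vertices, let $\Gamma$ have vertex set $V=V(G)\times\{1,2,3\}$. Join $(i,c)$ to $(i,c')$ when $c\ne c'$, and to $(i',c)$ when $i$ and $i'$ are adjacent in $G$. Let $N=3n$, and let $L$ be the number of edges of $\Gamma$.

An independent set of $\Gamma$ has at most $n$ elements, and one with $n$ elements exists exactly when $G$ is $3$-colourable. In that case a uniform cyclic shift of the colours gives a random independent set $\cI=\{(i,c(i))\}_i$ that contains each $v\in V$ with probability $1/3$. Conversely, any random independent set with these inclusion probabilities has mean size $n$, so its existence implies that $G$ is $3$-colourable.

\medskip
\noindent\emph{Case 2: $\cH=\{RY,MY\}$.} Put $\delta=1/(2N)$. The mediator levels are the elements of $V$ and two further symbols $\circ$ and $\bullet$. The observed law is as follows.
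\begin{itemize}
\item In arm $a^*$, $S=v\in V$ with probability $\deg(v)/(2L)$. Given $S=v$, the mediator is $v$ with probability $1-\delta$ and $\circ$ otherwise.
\item In arm $a$, $R$ equals each edge $e$ of $\Gamma$ with probability $1/(2L)$, and equals $0$ with probability $1/2$.
\item Given $R=e$, the mediator is uniform on $V$, and $\mu(e,v)=I(v\in e)/4$.
\item Given $R=0$, the mediator is $\bullet$ with probability $3\delta$ and $\circ$ otherwise, and $Y=0$.
\end{itemize}

Suppose that a compatible model satisfies \eqref{one}, and let $\pi$ be the law of $(R,S)$. Let $X_r$ and $X^*_v$ be the values of $g_M$ at $(a,r)$ and $(a^*,v)$. They are jointly independent of $(R,S)$, so $X_r\sim q_r$ and $X^*_v\sim q^*_v$. Put $\Omega_v=\{X^*_v=\circ\}$. Since $\pr(X_e=v)=2\delta$ and $\pr(\Omega_v)=\delta$, we have $\pr(X_e=X^*_v=v)\ge\delta$, with equality exactly when $\Omega_v\subseteq\{X_e=v\}$ almost surely. By \eqref{one}, $M=M^*$ implies $Y=1$. So for every $e$ and $v$,
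\[
\pi(e,v)\,\delta\le\pi(e,v)\,\pr(X_e=X^*_v=v)\le\pr(R=e,M=v,Y=1)=\frac{\delta\,I(v\in e)}{4L}.
\]
Summed over $v$, both ends equal $\delta/(2L)$, so equality holds throughout. Hence $\pi(e,v)=I(v\in e)/(4L)$, and $\Omega_v\subseteq\{X_e=v\}$ for $v\in e$. In particular, the set of $v$ for which $\Omega_v$ occurs is almost surely independent in $\Gamma$.

The margin of $S$ now gives $\pi(0,v)=\deg(v)/(4L)>0$. Since $Y=0$ when $R=0$, it follows that $X_0\ne X^*_v$ almost surely. So $\Omega_v\subseteq\{X_0=\bullet\}$ for every $v$. Given $X_0=\bullet$, each $\Omega_v$ has probability $1/3$. Therefore $G$ is $3$-colourable.

Conversely, suppose that $G$ is $3$-colourable. Let $H_{RY}=(R,S)$ have the law $\pi$ just found. Independently, draw $X_0\sim q_0$ and the random set $\cI$, independent of each other. Put $X^*_v=\circ$ if $X_0=\bullet$ and $v\in\cI$, and put $X^*_v=v$ otherwise. For an edge $e$, the two events $\Omega_v$ with $v\in e$ are disjoint and have probability $\delta<1/N$. We may thus choose $X_e$ uniform on $V$ with $X_e=v$ on $\Omega_v$ for $v\in e$. Let $H_{MY}$ consist of all the $X_r$ and $X^*_v$, and let $g_M$ return them. Set $Y(a,m)=I(m=X^*_S)$, a function of $(m,H_{RY},H_{MY})$.

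Then \eqref{one} holds, and $Y=I(X_R=X^*_S)$. This is $0$ when $R=0$. Moreover $\pr(M=v,Y=1\mid R=e)=\delta I(v\in e)/2=I(v\in e)/(4N)$. So the model is compatible.

\medskip
\noindent\emph{Case 3: $\cH=\{RY,RM,MY\}$.} Take $G$ to be three disjoint copies of the input graph. Then $G$ is $3$-colourable as soon as $\Gamma$ has an independent set with more than $n-3$ elements. Put $b=1/(60N^2L)$ and $w=(1-Nb)/L$, so that $w-3b\ge1/(2L)$. The observed law is as follows.
\begin{itemize}
\item In arm $a^*$, $S$ equals each vertex $v$ with probability $b$, and then $M^*=v$. It equals each edge $e$ with probability $w$, and then $M^*$ is uniform on the two ends of $e$.
\item In arm $a$, $Y=0$ always. With probability $1-3b$, $R=1$ and $M$ is uniform on $V$. With probability $3b$, $R=2$ and $M=\circ$.
\end{itemize}
Write $U_1=H_{RM}$, $U_2=H_{RY}$ and $U_3=H_{MY}$. Absorbing each error into a hidden parent of its variable, we may assume that there are no errors. Then $(R,S)$ is a function of $(U_1,U_2)$.

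Suppose that $G$ is $3$-colourable. Let $U_1$ be a uniform vertex of $G$, and let $U_2=S$. Let $U_3$ consist of $\cI=\{(i,c(i))\}_i$ and a fair coin. Put $R=2$ if $S\in\{U_1\}\times\{1,2,3\}$, and $R=1$ otherwise. Then $\pr(R=2\mid U_1,U_3)=3b$. Let $M=(U_1,c(U_1))$ if $R=1$, and $M=\circ$ if $R=2$. Thus $M$ is uniform on $V$ given $R=1$.

If $S$ is a vertex, let $M^*=S$. If $S$ is an edge, let $M^*$ be an end of it outside $\cI$, using the coin when both ends are outside. Each end is chosen with probability $1/3+1/6=1/2$. Since $M^*$ is a function of $(U_2,U_3)$, we may set $Y(a,m)=I(m=M^*)$. By construction $M\ne M^*$ always, so $Y=0$. The model is compatible and satisfies \eqref{one}.

Conversely, suppose that a compatible model satisfies \eqref{one}. Let $X=g_M(a,1,U_1,U_3)$ and $Z(v)=g_Y(a,1,v,U_2,U_3)$. Almost surely,
\begin{equation}\label{sep}
R=1\quad\Longrightarrow\quad Z(X)=0\ \text{ and }\ Z(M^*)=1.
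\end{equation}
Put $x_v=\pr(X=v\mid U_3)$ and $z_v=\pr\{Z(v)=1\mid U_3\}$, and define
\[
\cI'=\{v:z_v<1/(4L)\},\qquad\rho_v=\pr(v\in\cI'),\qquad\alpha_v=\operatorname{ess\,sup}x_v .
\]
For an edge $e=\{v,v'\}$, \eqref{sep} and the independence of $(R,S)$ and $U_3$ give
\[
z_v+z_{v'}\ge\pr(S=e,R=1)\ge w-3b\ge1/(2L).
\]
So $\cI'$ is almost surely an independent set. We show that it is large on average, by bounding the $\alpha_v$ from below and from above.

Given $U_3$, the variables $X$ and $Z$ are independent. By \eqref{sep}, $x_vz_v\le\pr(R=2\mid U_3)=3b$. Hence $x_v\le12Lb$ when $v\notin\cI'$, and
\[
(1-3b)/N=\pr(R=1,M=v)\le Ex_v\le\alpha_v\rho_v+12Lb .
\]
It follows that
\begin{equation}\label{low}
\alpha_v\rho_v\ge\frac1N-15Lb=\frac1N-\frac1{4N^2}\ge\frac1{N+1}.
\end{equation}

Next put $\beta_v=\pr(S=v,R=1\mid U_2)$ and $\psi=\pr(R=2\mid U_2)$. Conditioning also on $U_3$ changes neither. By \eqref{sep},
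\[
E[\beta_v\{1-Z(v)\}]=\pr\{S=v,R=1,Z(v)=0\}=0,
\]
so $Z(v)=1$ almost surely on $\{\beta_v>0\}$. On that event $X=v$ forces $R=2$, again by \eqref{sep}, and so $x_v=\pr(X=v\mid U_2,U_3)\le\psi$. Here $x_v$ depends only on $U_3$, while $\psi$ and $\beta_v$ depend only on $U_2$. By independence and Fubini's theorem, $\psi\ge\alpha_v$ almost surely on $\{\beta_v>0\}$. As $\sum_v\beta_v\le1$,
\begin{equation}\label{up}
3b=E\psi\ge\sum_vE(\psi\beta_v)\ge\sum_v\alpha_vE\beta_v .
\end{equation}

Let $h_v=E\beta_v/b$. Then $0\le h_v\le1$, and $\sum_vh_v\ge\{Nb-\pr(R=2)\}/b=N-3$. By \eqref{up}, \eqref{low} and the Cauchy--Schwarz inequality,
\[
3\ge\sum_v\alpha_vh_v\ge\frac1{N+1}\sum_v\frac{h_v^2}{\rho_v}\ge\frac{(N-3)^2}{(N+1)\sum_v\rho_v}.
\]
Therefore
\[
E|\cI'|=\sum_v\rho_v\ge\frac{(N-3)^2}{3(N+1)}>\frac{N-7}3>n-3,
\]
and $G$ is $3$-colourable.

In all three cases the observed law is rational and can be written down in polynomial time. This completes the proof.
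\end{proof}

\end{document}
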